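# A log log T Threshold at Christofides' Ratio for Travelling Salesman Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation regret of the metric travelling salesman problem with semi-bandit feedback. Perrault (2022) showed that Combinatorial Thompson Sampling (CTS), run with a randomized Christofides oracle, has $3/2$-approximation regret $O(\log(T)/\Delta)$. We determine how far the dependence on $T$ can be improved on *fine* metrics. These have a shortest closed spanning walk in which every step is at most a small absolute fraction of the total length. At ratio $3/2$, one policy has regret $O(\log\log(T)/\Delta)$ on every fine metric, and no policy has regret $o(\log\log T)$ on all of them. At every smaller ratio the optimal rate is $\log T$. CTS can pay $\log T$ even at ratio $3/2$. The main ingredient is geometric: the edges lying on $3/2$-approximate tours of a fine metric force every metric that agrees on them to have more than $2/3$ of its optimum.

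## 1 Introduction

In a stochastic multi-armed bandit, an agent repeatedly selects an arm and observes a noisy outcome. Its regret after $T$ rounds must in general grow like $\log T$, because an inferior arm has to be sampled that often before it can be dismissed (Lai and Robbins, 1985). In a combinatorial semi-bandit, the agent selects a set of arms and observes each of them (Chen et al., 2013; Kveton et al., 2015). When the offline problem is hard, one uses the *approximation regret*, which charges an action only for missing a prescribed approximation ratio.

CTS can have linear approximation regret (Wang and Chen, 2018). Kong et al. (2021) obtained $O(\log(T)/\Delta^2)$ for the greedy oracle, where $\Delta$ is a gap parameter. Perrault (2022) obtained $O(\log(T)/\Delta)$ for oracles satisfying a condition called REDUCE2EXACT. Appendix C of that paper applies the bound to the metric travelling salesman problem (TSP), using the algorithm of Christofides (1976) with a random starting edge. The rate is described there as tight, but no lower bound is given for the examples.

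For the TSP there are two reasons to doubt that $\log T$ is needed. Many edges can be observed at no cost, since they lie on tours that meet the ratio. The triangle inequality then constrains the other edges. We show that these two effects become sufficient exactly at ratio $3/2$.

**Contributions.** On fine metrics (Section 4), we find the best rate that one policy can guarantee on every instance.

| Ratio $\rho$ | Optimal rate |
|---|---|
| $1\le\rho<3/2$ | $\Theta(\log T)$ |
| $\rho=3/2$ | $\Theta(\log\log T)$ |

The upper bounds combine a policy (Theorem 1) with our main geometric result (Theorem 2). The lower bounds (Theorem 3) use three explicit metrics on a cycle, and the $\log\log T$ lower bound already holds with ten cities. Proposition 5 shows that the logarithmic regret of CTS is real, so a different policy is needed. For $\rho\ge(1+\sqrt5)/2$, our $\log\log T$ upper bound holds on all metrics.

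**Further related work.** Whether logarithmic regret is needed in a structured bandit depends on which alternatives the cost-free actions can exclude (Graves and Lai, 1997). Bounded regret is known for some structures (Lattimore and Munos, 2014), for lenient regret when the best mean is near the top of its range (Merlis and Mannor, 2021), and for a known attainable target (Feng et al., 2024).

The closest statistical work is that of Jun and Zhang (2020). For finite hypothesis classes, they use two confidence levels and show that an uninformative arm may need $\log\log T$ pulls. Our policy and our change of measure rest on the same two ideas. The policy also borrows the test-then-explore format of Combes et al. (2017) and the usual analysis of optimism in semi-bandits. What is new here is the metric geometry and the threshold it produces. We know of no earlier sublogarithmic bound on the approximation regret of the TSP.

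**Limitations.** At ratio $3/2$, our upper bound does not cover all metrics. It leaves out those that are not fine and also have a long minimum spanning tree (see Theorem 2(b)). The constant defining fineness is very small, and we have not optimized it. Our policy solves NP-hard problems, so the upper bound is statistical. The lower bounds hold regardless of running time.

## 2 Model and definitions

There are $m\ge3$ cities. The $n=\binom m2$ edges between them are the arms, and the actions are the tours (Hamiltonian cycles). Let $\mathcal M$ be the compact set of pseudometrics on the cities with values in $[0,1]$.

The outcome vectors $\mathbf X_t\in[0,1]^n$ are i.i.d., and their mean is an unknown metric $d\in\mathcal M$. In round $t$ the agent plays a tour $A_t$ and observes $X_{e,t}$ for $e\in A_t$. We write $d(A)=\sum_{e\in A}d(e)$ and $\operatorname{opt}(d)=\min_A d(A)$. The length of a minimum spanning tree is $\operatorname{mst}(d)$.

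**Definition 1 (Approximation regret).** For $\rho\ge1$, let
$$\Delta(A)=0\vee\big(d(A)/\rho-\operatorname{opt}(d)\big),\qquad R_{T,\rho}(d)=\mathbb E\sum_{t=1}^T\Delta(A_t).$$
A tour is *good* if its gap $\Delta(A)$ is zero, and *bad* otherwise. When bad tours exist, $\Delta_{\min}$ and $\Delta_{\max}$ are their least and greatest gaps.

This is the regret of Perrault (2022) with $\alpha=1/\rho$. The gap is always that of the tour actually played, also for a randomized policy.

**Definition 2 (Free edges).** An edge is *free* if it lies on a good tour. A *$\rho$-alternative* to $d$ is a pseudometric that equals $d$ on all free edges. We call $d$ *$\rho$-certifiable* if every $\rho$-alternative $d'$ satisfies $\rho\operatorname{opt}(d')>\operatorname{opt}(d)$.

**Definition 3 (Granularity).** The *granularity* $\gamma(d)$ is the least $\gamma$ such that some shortest closed walk through all cities has no step longer than $\gamma\operatorname{opt}(d)$. The walk may repeat cities.

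For example, the metric of any connected unweighted graph has granularity at most $1/m$.

## 3 A policy that explores through free edges

### 3.1 Algorithm

The policy uses two clocks. It exploits with a confidence level set by the round number, and explores with a confidence level set by the number of exploration phases.

Let $N_e$ and $\bar d_e$ be the number and the mean of the observations of $e$ made in exploration phases. For an integer $z\ge1$, let $[L_e(z),U_e(z)]$ be the part of $[0,1]$ within distance $\sqrt{2\log(z+1)/N_e}$ of $\bar d_e$. If $N_e=0$, it is $[0,1]$.

> **Algorithm 1.** At round $t$, with $i-1$ phases completed:
>
> 1. Let $\mathcal C_t=\{d'\in\mathcal M: L(t)\le d'\le U(t)\}$. If some tour $A$ satisfies $d'(A)\le\rho\operatorname{opt}(d')$ for all $d'\in\mathcal C_t$, play it.
> 2. Otherwise run phase $i$, with $L=L(i)$ and $U=U(i)$ held fixed.
>    - Let $e_i$ be the next edge in a fixed cyclic order.
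>    - Let $A^\circ$ minimize $L(A)$ over all tours, and let $A^\bullet$ minimize it over the tours containing $e_i$.
>    - Play $A^\circ$. If $L(A^\bullet)\le\rho U(A^\circ)$, play $A^\bullet$ in the next round.

### 3.2 Analysis

**Theorem 1.** For every $\rho\ge1$ and every metric $d$ with a bad tour, Algorithm 1 satisfies $R_{T,\rho}(d)\le 64m^4\log(T)/\Delta_{\min}+O(1)$. If $d$ is $\rho$-certifiable, then
$$R_{T,\rho}(d)\le\frac{64m^4\log\log T}{\Delta_{\min}}+O(1).$$
The $O(1)$ terms depend on $d$ and $\rho$.

The proof is in Appendix A. It shows that $K$ phases cost $O(\log K)$ regret, and that a certifiable metric needs only $O(\log T)$ phases. It remains to decide which metrics are certifiable.

## 4 The $\rho=3/2$ case

Place many cities evenly on a circle of length $1$, with the arc metric. Forcing an edge of length $\lambda$ into a tour adds about $2\lambda$ to its length. The free edges are therefore roughly those shorter than $(\rho-1)/2$.

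Now glue each city to its antipode. This halves the optimum and changes only distances greater than $1/4$. For $\rho<3/2$, the free edges cannot detect the gluing.

At $\rho=3/2$, the free edges pass the quarter circle by about one step. Antipodal cities can still be brought closer than neighbouring ones. The savings add up to a constant fraction of the optimum, however fine the metric is. Our main result shows that this fraction stays below $1/3$.

### 4.1 Analysis

**Theorem 2.** There is an absolute constant $c$ such that the following holds for every metric $d$, with $\gamma=\gamma(d)$.

- **(a)** Every $3/2$-alternative $d'$ satisfies $\operatorname{opt}(d')\ge(0.675-c\gamma)\operatorname{opt}(d)$.
- **(b)** If $\operatorname{mst}(d)\le\max\{3/4,\,1-21\gamma\}\operatorname{opt}(d)$, then every $3/2$-alternative $d'$ satisfies $\operatorname{opt}(d')\ge\frac34\operatorname{opt}(d)$.
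- **(c)** If $\rho\ge(1+\sqrt5)/2$, then $d$ is $\rho$-certifiable.

Call $d$ **fine** if $\gamma(d)\le1/(200c)$. Since $0.67>2/3$, every fine metric is $3/2$-certifiable. This includes the metrics of all sufficiently large connected unweighted graphs.

The proof is in Appendix B. It shows that an alternative can create new short edges only between nearly antipodal points of an optimal walk. It then compares their lengths with those of the steps they replace in a spanning tree.

### 4.2 Examples and lower bounds

Let $m=4k+2$ with $k\ge2$, and take $\mathbb Z/m\mathbb Z$ as the set of cities. The *span* of an edge is the cyclic distance $j\in\{1,\dots,2k+1\}$ between its ends. Define three metrics.

| Metric | Length of an edge of span $j$ | Optimum | Equals $d_0$ for |
|---|---|---|---|
| $d_0$ | $5j-2\cdot\mathbb I\{j>k\}$ | $5m$ | all $j$ |
| $d_1$ | $\min\{5j,\ 3+5(2k+1-j)\}$ | $4m$ | $j\le k+1$ |
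| $d_2$ | $\min\{5j,\ 1+5(2k+1-j)\}$ | $3m$ | $j\le k$ |

Each has granularity at most $2/m$. To obtain bandit instances, divide the lengths by $5m$ and use independent Bernoulli outcomes.

**Theorem 3.** Fix $\varepsilon>0$ and a policy with $R_{T,\rho}(d_2)=O(T^{1-\varepsilon})$.

- **(a)** If $1\le\rho\le3/2-2/m$, then $R_{T,\rho}(d_0)=\Omega(\log T)$.
- **(b)** If $\rho=3/2$ and $R_{T,\rho}(d_1)=O((\log T)^{1-\varepsilon})$, then $R_{T,\rho}(d_0)=\Omega(\log\log T)$.

The proof is in Appendix C. To exclude $d_2$, the agent must play spans above $k$ about $\log T$ times. At ratio $3/2$, span $k+1$ is free under $d_0$ but not under $d_1$. To use it that often, the agent must exclude $d_1$ with error about $1/\log T$. This takes $\log\log T$ plays of still larger spans, which are not free under $d_0$.

Theorems 1–3 give the announced rates.

**Corollary 4.** At ratio $3/2$, Algorithm 1 has regret $O(\log\log T)$ on every fine metric, and no policy has regret $o(\log\log T)$ on every fine metric. For each fixed $\rho\in[1,3/2)$, the same statement holds with $\log T$ in place of $\log\log T$.

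The next result is proved in Appendix D. It applies in particular to $d_0$ at ratio $3/2$.

**Proposition 5.** On any metric with an edge that is not free, CTS-BETA with the randomized Christofides oracle of Perrault (2022) has regret $\Omega(\log T)$.

## 5 Conclusion

On fine metrics, the known $\log T$ bound for the TSP at ratio $3/2$ improves to $\log\log T$ and no further. The improvement is lost at any smaller ratio, including the ratio $3/2-\varepsilon$ that is attainable offline in polynomial time (Karlin et al., 2021).

We conjecture that every metric is $3/2$-certifiable, which would remove fineness from Corollary 4. The best constant in Theorem 2(a) is also open: the pair $(d_0,d_1)$ shows that it is at most $4/5$. Finally, we do not know whether sufficiently fine metrics admit bounded regret at every ratio above $3/2$.

## References

- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. ICML, 2013.
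- N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- Q. Feng, T. Ma and R. Zhu. Satisficing regret minimization in bandits: Constant rate and light-tailed distribution. arXiv:2406.06802, 2024.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- K.-S. Jun and C. Zhang. Crush optimism with pessimism: Structured bandits beyond asymptotic optimality. NeurIPS, 2020.
- A. R. Karlin, N. Klein and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. STOC, 2021.
- F. Kong, Y. Yang, W. Chen and S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. NeurIPS, 2021.
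- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. NeurIPS, 2014.
- N. Merlis and S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022. arXiv:2302.11182.
- S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.

## A Proof of Theorem 1

Let $K_T$ be the number of phases started by round $T$. We complete the last phase if necessary.

**Step 1: confidence failures.** The test at round $t$ *errs* if $d\notin\mathcal C_t$. Phase $i$ *errs* if $L(i)\le d\le U(i)$ is false. Whenever the parameter $z$ is used, every $N_e$ is at most $2z$. By Hoeffding's inequality and a union bound, the error probability is at most $4nz(z+1)^{-4}$.

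Let $Z$ and $Z'$ count the erring phases and the erring tests. Summing over $z$ gives $\mathbb EZ\le n$ and $\mathbb EZ'\le n$. These phases and rounds contribute at most $3n\Delta_{\max}$ to the regret. Any other tour played in line 1 is good.

**Step 2: regret of the other phases.** Put $W=U-L$. Since $L(A^\circ)\le\operatorname{opt}(d)$, we have $U(A^\circ)\le\operatorname{opt}(d)+W(A^\circ)$. Hence $\Delta(A^\circ)\le W(A^\circ)$. If $A^\bullet$ is played, then $\Delta(A^\bullet)\le W(A^\circ)+W(A^\bullet)$.

A phase whose largest gap is at least $\delta$ thus plays a tour with $W(A)\ge\delta/2$. That tour has an edge with $N_e\le32m^2\log(K_T+1)/\delta^2$, and this counter then increases. So there are at most $n\big(1+32m^2\log(K_T+1)/\delta^2\big)$ such phases.

Integrate over $\delta$, using that positive gaps lie in $[\Delta_{\min},\Delta_{\max}]$ and that a phase has at most two rounds. With Step 1 and Jensen's inequality, this gives
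$$R_{T,\rho}(d)\le5n\Delta_{\max}+\frac{128nm^2}{\Delta_{\min}}\log(1+\mathbb EK_T).\tag{1}$$
The first claim follows from $K_T\le T$ and $n\le m^2/2$.

**Step 3: number of phases.** Let $d$ be $\rho$-certifiable and let $A^*$ be an optimal tour. Its edges are free. There is an $\varepsilon>0$ such that $d'(A^*)\le\rho\operatorname{opt}(d')$ for every $d'\in\mathcal M$ within $\varepsilon$ of $d$ on the free edges. Otherwise, compactness would give an alternative with $\rho\operatorname{opt}(d')\le d'(A^*)=\operatorname{opt}(d)$.

Put $b=\lceil8\log(T+1)/\varepsilon^2\rceil$. Once every free edge has $N_e\ge b$, every test up to round $T$ that does not err finds a tour.

If $e_i$ is free and phase $i$ does not err, then $L(A^\bullet)\le\rho\operatorname{opt}(d)\le\rho U(A^\circ)$, so $e_i$ is observed. Thus all free edges have $N_e\ge b$ after $n(b+Z)$ phases, and $K_T\le n(b+Z)+Z'$. Hence $\mathbb EK_T=O(\log T)$, and (1) completes the proof. ∎

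## B Proof of Theorem 2

Rescale so that $\operatorname{opt}(d)=4$, and put $s=4\gamma$. Lay out a shortest closed spanning walk with steps at most $s$ on the circle $\mathbb R/4\mathbb Z$. Each visit to a city is a *point*, and the arcs between consecutive points are *steps*. We regard $d$ and the alternative $d'$ as pseudometrics on the points. This changes neither $\operatorname{opt}$ nor $\operatorname{mst}$.

Write $y^+,y^-$ for the neighbours of $y$, write $|g|$ for the length of a step $g$, and let $a\ge d$ be the distance along the circle. We lift points to $\mathbb R$ when convenient. All $O(\cdot)$ constants in this appendix are absolute.

### Step 1: free pairs

Let $\Gamma(y,z)$ be $d(y,z)$ plus the length of a shortest walk from $y$ to $z$ through all cities. If $\Gamma(y,z)\le4\rho$, call the pair *free*. Shortcutting shows that it is then a free edge, or two copies of one city. In both cases $d'(y,z)=d(y,z)$. Steps are free, so $d'\le a$.

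We use three bounds:
$$\Gamma(y,z),\ \Gamma(y,z^+),\ \Gamma(y,z^-)\ \le\ 4+2d(y,z),\tag{2}$$
$$\Gamma(y,z)\le4+d(y,z)+(z-y)-2|g|\quad\text{for }y<z<y+4\text{ and a step }g\subset[y,z],\tag{3}$$
$$\Gamma(y,z)\le2\operatorname{mst}(d).\tag{4}$$
For (2), jump from $y$ to $z$ and go round the circle, omitting the last step when the target is $z^\pm$. For (3), traverse the complementary arc once and the two parts of $[y,z]\setminus g$ twice. For (4), double the tree except for its path from $y$ to $z$.

*Proof of (c).* If all pairs are free, then $d'=d$. Otherwise there is a free pair $(y,z)$ such that $(y,z^+)$ is not free. By (2), $d'(y,z)=d(y,z)>2(\rho-1)$. Hence $\operatorname{opt}(d')>4(\rho-1)\ge4/\rho$. ∎

From now on $\rho=3/2$, so a pair is free when $\Gamma\le6$. If $\operatorname{mst}(d)\le3$, then (4) gives $d'=d$. We may therefore assume that $\operatorname{mst}(d)>3$. We may also assume that $s<1/21$. Otherwise the hypothesis of (b) fails, and (a) is trivial for $c\ge84$.

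By (2), if $d(y,z)\le1$, then $(y,z)$ and $(y,z^\pm)$ are free. In particular:

$(\ast)$ Every point $y$ forms a free pair with the first point strictly after $y+1$, and with the last point strictly before $y-1$.

### Step 2: rungs

A *rung* is a pair $(u,v)$ that is not free and has length $x=d'(u,v)\le s$.

**Lemma 1.** If $(u,v)$ is a rung and $(y,z)$ is free, then $a(y,u)+x+a(v,z)>1$.

*Proof.* Suppose not. Move $y$ to $u$ and $z$ to $v$ along shortest arcs, one step at a time. Every pair on the way has $d'\le1$. If such a pair is free, it has $d\le1$, so the next pair is free by (2). Hence $(u,v)$ is free, a contradiction. ∎

Lift a rung so that $u<v<u+4$. It is not free, so $v>u+1$. Applying Lemma 1 to $u$ and the first point after $u+1$ gives $v-u>2-x$. The same holds for the other arc. After labelling the ends suitably,
$$v-u=2-\tau,\qquad 0\le\tau<x.$$
The *slack* of either arc of a rung is its length plus $x-2$. So $[u,v]$ has slack $x-\tau$, and $[v,u+4]$ has slack $x+\tau$.

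**Lemma 2.** Let $(y,z)$ be free, with $[y,z]$ contained in an arc of a rung whose slack is at most $E$.

1. We have $z-y<1+E$.
2. Extend $[y,z]$ by a step $h$ at either end. If the extended arc contains a step $g$ with $|g|\ge|h|+E/2$, then its ends form a free pair.

*Proof.* The route from $y$ to $z$ through the rung has length at most $2+E-(z-y)$. Lemma 1 gives the first claim. The same route gives $d(y,z)=d'(y,z)\le2+E-(z-y)$. The extension adds at most $|h|$ to the distance and exactly $|h|$ to the arc. By (3), the new pair has $\Gamma\le6+E+2|h|-2|g|\le6$. ∎

### Step 3: a rung forces a long spanning tree

The steps connect all points. Minimum spanning trees of $d$ and $d'$ therefore use only edges of length at most $s$.

**Lemma 3.** If a rung $(u,v)$ exists, then $\operatorname{mst}(d)>4-21s$.

*Proof.* Let $B_u$ and $B_v$ be the sets of points within $a$-distance $1-2s$ of $u$ and of $v$. Since $|v-u-2|<s$, they are disjoint and some point lies outside both. Root a minimum spanning tree of $d$ at that point. Let $t_u$ and $t_v$ be the total lengths of the parent edges of the points in $B_u$ and $B_v$. Then $\operatorname{mst}(d)\ge t_u+t_v$. By symmetry, it suffices to show $t_u>2-21s/2$.

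The parent edges of $B_u$ form a forest. Each of its trees has exactly one point outside $B_u$. Let $y\in(u+1-2s,\,u+3+2s)$ be that point in the tree containing $u$. It is within distance $s$ of $B_u$, so $d(u,y)\le1$ and $(u,y)$ is free. Lemma 1 gives $a(v,y)>1-s$. Thus $y$ is within $2s$ of $u+1$ or of $u+3$. By reflection, assume the former.

Let $w_1,w_2$ be the first and last points of $[v-1+s,\,v+1-s]$. Then
$$u+1<w_1<u+1+3s,\qquad u+3-3s<w_2<u+3.$$
By Lemma 1, neither forms a free pair with $u$. In particular $d(u,w_1)>1$, and so $d(u,y)>1-5s$.

Build a spanning walk from $u$ to $w_2$ as follows. Traverse the tree containing $u$, ending at $y$. Then sweep the points outside $B_u$ along the circle, ending at $w_2$, and tour each other tree when it is met. The forest costs at most $2t_u-d(u,y)$, and the sweep costs at most $4s+(2+4s)+5s$. Therefore
$$6<\Gamma(u,w_2)\le(1+3s)+2t_u-(1-5s)+(2+13s)=2t_u+2+21s.\qquad∎$$

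*Proof of (b).* The hypothesis now reads $\operatorname{mst}(d)\le4-21s$, so there is no rung. Then $d$ and $d'$ have the same edges of length at most $s$, with the same lengths. Hence $\operatorname{opt}(d')\ge\operatorname{mst}(d')=\operatorname{mst}(d)>3$. ∎

The same argument proves (a) when there is no rung. We now assume that there is one.

### Step 4: reduction to steps and rungs

Let $H$ be the graph of all steps and rungs, with lengths $d'$. For a connected weighted graph,
$$\operatorname{mst}=\int_0^\infty(\kappa(r)-1)\,dr,$$
where $\kappa(r)$ counts the components formed by the edges of length at most $r$. Adding a fixed set of edges lowers the number of components at least as much in a spanning subgraph as in the whole graph.

Apply this to adding the rungs. The whole graph consists of the pairs with $d\le s$, and the subgraph consists of the steps. We get $\operatorname{mst}(d)-\operatorname{mst}(d')\le4-\operatorname{mst}(H)$. By Lemma 3,
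$$\operatorname{opt}(d')\ge\operatorname{mst}(d')\ge\operatorname{mst}(H)-21s.\tag{5}$$

### Step 5: the minimum spanning tree of $H$

Fix a minimum spanning tree $\mathcal T$ of $H$. Call a step *missing* if it is not in $\mathcal T$, and let $M\le4$ be the total length of the missing steps. All sums below run over the rungs of $\mathcal T$. Thus $\operatorname{mst}(H)=4-M+\sum x$.

Project the circle onto $\mathbb R/2\mathbb Z$, and ignore the finitely many images of points. Every other position lies under exactly two steps. The *shadow* of a rung is the arc of length $\tau$ between the images of its ends. A rung is *shielded* if every position in its shadow lies under a step shorter than $x$. Put $\tau^*=0$ for shielded rungs and $\tau^*=\tau$ for the others, and define
$$\phi=\tfrac{11}4x-\tfrac74\tau^*\ \ge\ \tfrac{11}4(x-\tau)+\tau\ \ge\ x.$$

**Lemma 4.** $\sum\tau^*\ge M-2-s$.

**Lemma 5.** $\sum\phi\ge0.99M-O(s)$.

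Since $x=\frac4{11}\phi+\frac7{11}\tau^*$, the two lemmas give
$$\operatorname{mst}(H)\ge4-\frac{14+0.04M}{11}-O(s)\ge2.7-O(s).$$
Together with (5), this proves (a), because $2.7/4=0.675$. It remains to prove the lemmas.

*Proof of Lemma 4.* Let $D$ be the set of positions at which both steps are missing. Then $M\le2+|D|$. For $\xi\in D$, let $g_\xi$ be the shorter of the two steps.

Let $D'$ consist of those $\xi\in D$ that lie in the shadow of no rung of $\mathcal T$ with $x\le|g_\xi|$. A rung with $x\le|g_\xi|$ whose shadow contains $\xi$ is not shielded. Hence $|D\setminus D'|\le\sum\tau^*$, and it suffices to show $|D'|\le s$.

If $D'$ is nonempty, choose $\xi\in D'$ minimizing $|g_\xi|$. By minimality of $\mathcal T$, its path between the ends of $g_\xi$ uses only edges of length at most $|g_\xi|$. Project this path, sending rungs to their shadows. The projection avoids $\xi$, so it covers every position outside the image of $g_\xi$.

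Suppose such a position $\xi'$ belonged to $D'$. Both steps over it are missing, so it is covered by a rung. That rung has length at most $|g_\xi|\le|g_{\xi'}|$, a contradiction. So $D'$ lies under a single step. ∎

Lemma 5 rests on a local estimate. Fix $\sigma\in(0,s]$ and put $\eta=\sigma/1000$. A rung $(u,v)$ is *surrounded* if there are two rungs $(u_1,v_1)$ and $(u_2,v_2)$, its *witnesses*, such that:

- the numbers $u-u_1$, $v-v_1$, $u_2-u$ and $v_2-v$ lie in $[10\sigma,1/4]$;
- each slack of a witness is within $\eta$ of the corresponding slack of $(u,v)$.

**Lemma 6.** Suppose that a rung is surrounded, and that one of its ends has, on each side, a step longer than $\sigma$ within distance $1/4$. Then $\phi>0.99\sigma$.

*Proof.* By reflection and translation, assume that this end is $u=0$. Call the two given steps the *left* and *right long steps*. Put $E=x-\tau+\eta$ and $E'=x+\tau+\eta$. Suppose that $\phi\le0.99\sigma=\sigma-10\eta$. Then
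$$\tfrac52E+\tau\le\sigma.\tag{6}$$

A point near an integer $i\in\{0,\dots,4\}$ is in *lane $i$*, and lane 4 is a copy of lane 0. In this proof we denote each point by its offset from its integer. The words "before" and "after" compare offsets strictly. Thus $u=0$ is in lanes 0 and 4, and $v=-\tau$ is in lane 2.

For $y$ in one lane and $z$ in the next, $(\ast)$ and Lemma 2 give three rules. They are stated for the lane pairs $(0,1)$ and $(1,2)$. For $(2,3)$ and $(3,4)$, replace $E$ by $E'$.

- **R1.** The pair is free if $z$ is the first point of its lane after $y$, or if $y$ is the last point of its lane before $z$.
- **R2.** A free pair has $z-y<E$.
- **R3.** A free pair stays free when its arc is extended by a step $h$, provided the arc contains a step of length at least $|h|+E/2$.

For the four lane pairs, Lemma 2 is applied to the witness arcs $[u_1,v_1]$, $[u_2,v_2]$, $[v_1,u_1+4]$ and $[v_2,u_2+4]$, respectively. We invoke R1 only from offsets in $[-3\sigma,3\sigma]$. The point it supplies cannot lie beyond the end of a witness arc, since those ends are themselves points. So every pair to which we apply R2 or R3 lies in the required arc.

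*(i) Lane 0.* Let $p_1$ be the last point of lane 1 before $v$, and let $l$ be the last point of lane 0 before $p_1$. By R1, R2 and (6),
$$u-l<\tau+2E\le\sigma-E/2.$$
Let $r\ge u$ be the first point followed by a step longer than $\sigma-E/2$. All steps in $[l,r]$ have length at most $\sigma-E/2$.

Take the points $y\in[u,r]$ in increasing order, and let $p$ be the first point of lane 1 after $y$. The pair $(y,p)$ is free, and its arc contains the right long step. By R3, $(l,p)$ is free. By R2, $y<p<l+E$, which also keeps the next $y$ below $2\sigma$. Writing $p_2$ for the point obtained from $y=r$, we have
$$l<p_1<v\le u\le r<p_2<l+E.\tag{7}$$

If $\tau\ge\eta$, then $u-l<E\le x$, so the rung is shielded. In all cases, therefore, $\tau^*<\eta$. This gives $\frac{11}4x\le\phi+2\eta$. Also, (7) gives $\tau<E$. Hence
$$\tfrac{11}4x\le\sigma-8\eta,\qquad E+E'\le\sigma,\qquad\tau<\tfrac12(x+\eta).\tag{8}$$

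*(ii) Lanes 1 and 2.* Extend the free pair $(l,p_2)$ to the right, step by step. By R2, it eventually stops being free. By R3, the step $g$ responsible is longer than $\sigma-E/2$. This step starts in lane 1, at an offset in $[p_2,l+E)$.

Let $v'$ be the first point of lane 2 after $p_2$. The pair $(p_2,v')$ is free, and its arc contains $g$. By (7), the steps between $p_1$ and $p_2$ are shorter than $E$. Since $2E\le\sigma$, R3 shows that $(p_1,v')$ is free. By R2,
$$r<v'<p_1+E<v+E.\tag{9}$$

*(iii) Lane 3.* The last point of lane 3 before $u$ forms a free pair with $u$ in lane 4. The arc of this pair contains the left long step. Extend it to the left until it stops being free. As in (ii), the step $g'$ responsible is longer than $\sigma-E'/2$. It ends in lane 3, at an offset in $(-E',0)$.

Let $w$ be the first point of lane 3 after $v'$. The pair $(v',w)$ is free, and its arc contains $g'$. By (9), the steps between $v$ and $v'$ are shorter than $E$. Since $E+E'\le\sigma$, R3 shows that $(v,w)$ is free. By R2, $w<v+E'$.

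*(iv) Lane 4.* By R1 and R2, the first point of lane 4 after $w$ has offset less than $v+2E'$. Since $w>r$, that offset is at least $r^+>\sigma-E/2$. Using (8),
$$\sigma<\tfrac12E+2E'-\tau=\tfrac52x+\tfrac12\tau+\tfrac52\eta<\tfrac{11}4x+\tfrac{11}4\eta<\sigma.$$
This is a contradiction. ∎

*Proof of Lemma 5.* Fix $\sigma\in(0,s]$, and divide the circle into 32 arcs of length $1/8$. Classify the rungs with $x\le\sigma$ by the arc containing $u$, and by the integers $\lfloor(x-\tau)/\eta\rfloor$ and $\lfloor(x+\tau)/\eta\rfloor$. There are $O(1)$ classes.

A rung is surrounded if its end $u$ is at least $11\sigma$ from both the first and the last such end in its class. So the ends of the unsurrounded rungs with $x\le\sigma$ lie in $O(1)$ *exceptional arcs*, each of length $O(\sigma)$.

Let $\nu(\sigma)$ be the number of missing steps longer than $\sigma$. If it is positive, deleting these steps cuts the circle into $\nu(\sigma)$ segments. The rungs of $\mathcal T$ connect the segments. Choose a rooted spanning tree on the segments from these rungs. This assigns to every segment except the root its own rung, with an end in that segment.

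At most 16 segments are longer than $1/4$. Only $O(1)$ segments meet an exceptional arc, because distinct segments are more than $\sigma$ apart. For every other non-root segment, the assigned rung either has $x>\sigma$ or satisfies the hypotheses of Lemma 6. In both cases $\phi>0.99\sigma$. Therefore
$$\nu(\sigma)\le\#\{\text{rungs of }\mathcal T\text{ with }\phi>0.99\sigma\}+O(1).$$
Integrating over $\sigma\in(0,s]$ gives $M\le\sum\phi/0.99+O(s)$. ∎

## C Proof of Theorem 3

**Step 1: the three metrics.** The length $d_0$ increases with the span. It satisfies the triangle inequality for any two spans of which at most one exceeds $k$. If both exceed $k$, their lengths add up to at least $10k+6$, which is more than the diameter $10k+3$. So $d_0$ is a metric. Its shortest edges have length 5, so the cycle itself is an optimal tour, of length $5m$.

Give the edges of the cycle length 5, and join antipodal cities by edges of length $x$. The shortest-path metric is $d_1$ for $x=3$ and $d_2$ for $x=1$. Each city has one antipode, and all other distances are at least 5. So every tour has length at least $m(5+x)/2$.

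Alternating the moves $+1$ and $+(2k+1)$ attains this bound. It gives a tour because $\gcd(2k+2,m)=2$. This proves the stated optima and granularities. The last column of the table follows from the formulas.

**Step 2: bad tours.** A tour with an edge of span $j$ has total span at least $m+2j-2$. To see this, remove that edge and route the others along shortest arcs of the cycle. The resulting walk joins the two ends and visits every city. It uses the edges of one arc between the ends an odd number of times, and those of the other arc an even number of times. It omits at most one edge of the cycle. Its length is therefore at least
$$\min\{(m-j)+2(j-1),\ j+2(m-j-1)\}=m+j-2.$$

Now let a tour $A$ have largest span $j>k$. If at most two of its spans exceed $k$, then $d_0(A)\ge5(m+2j-2)-4$. If at least three do, bounding every other edge by 5 gives $d_0(A)\ge5m+(5j-7)+2(5k-2)$. Since $k\ge2$ and $10k+5=5m/2$, we obtain
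$$d_0(A)\ge\tfrac{15}2m-9\ \text{ if }j\ge k+1,\qquad d_0(A)\ge\tfrac{15}2m+1\ \text{ if }j\ge k+2.$$
The largest span $j$ of a tour thus determines the following.

1. If $j\le k$, then $d_2(A)\ge5m$. The tour is bad under $d_2$ for every $\rho\le3/2$.
2. If $j=k+1$, then $d_1(A)=d_0(A)>6m$. The tour is bad under $d_1$ at $\rho=3/2$.
3. If $j\ge k+2$, the tour is bad under $d_0$ at $\rho=3/2$.
4. If $j\ge k+1$, the tour is bad under $d_0$ for every $\rho\le3/2-2/m$.

**Step 3: two changes of measure.** Among the first $T$ rounds, let $Y$ count those with $j\ge k+1$, and let $Z$ count those with $j\ge k+2$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under $d_i$.

All means lie in $[1/(5m),1/2]$, so one round contributes a likelihood ratio of at most $\lambda=(5m)^m$. Between $d_0$ and $d_2$, only the rounds counted by $Y$ contribute. Between $d_0$ and $d_1$, only those counted by $Z$ do. Put
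$$y=\frac{\varepsilon\log T}{2\log\lambda},\qquad z=\frac{\varepsilon\log\log T}{2\log\lambda}.$$

By fact 1, $\mathbb E_2(T-Y)=O(T^{1-\varepsilon})$. Markov's inequality gives
$$\mathbb P_0(Y\le y)\le\lambda^y\,\mathbb P_2(Y\le y)\le T^{\varepsilon/2}\,\frac{\mathbb E_2(T-Y)}{T-y}\longrightarrow0.$$
With fact 4, this proves (a).

For (b), fact 2 gives $\mathbb E_1(Y-Z)=O((\log T)^{1-\varepsilon})$. Hence
$$\mathbb P_0(Y>y,\,Z\le z)\le\lambda^z\,\mathbb P_1(Y>y,\,Z\le z)\le(\log T)^{\varepsilon/2}\,\frac{\mathbb E_1(Y-Z)}{y-z}\longrightarrow0.$$
So $\mathbb P_0(Z>z)\to1$, and fact 3 proves (b). ∎

## D Proof of Proposition 5

CTS-BETA starts from independent uniform priors. It updates the Beta posterior of each observed edge $e$ with a Bernoulli variable of mean $d(e)$. The oracle computes a minimum spanning tree for the sampled lengths. Its random starting edge ensures that each tree edge is played with probability at least $1/(2m)$ (Perrault, 2022, Appendix C).

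Fix an edge $e$ that is not free and an end $u$ of $e$. Put $\delta=\frac12\min_{e'}d(e')$. Let $Q_t$ be the conditional probability, given the past, that all other edges at $u$ receive samples above $\delta$ in round $t$. Almost surely, each posterior either stops changing or concentrates at the true mean. So $\inf_tQ_t>0$ almost surely. Choose $q>0$ with $\mathbb P(\inf_tQ_t\ge q)\ge1/2$.

After $j$ observations, a posterior is the law of an order statistic of $j+1$ uniform variables. It therefore gives mass at least $\delta^{j+1}$ to $[0,\delta]$. Moreover, the strictly shortest edge at $u$ belongs to every minimum spanning tree.

Put $b=\lfloor\log T/(2\log(1/\delta))\rfloor$. In any round with $Q_t\ge q$ and fewer than $b$ earlier observations of $e$, this edge is played with conditional probability at least $q/(2m\sqrt T)$. The expected number of such rounds is at most $2mb\sqrt T/q=o(T)$. By Markov's inequality, the probability that all $T$ rounds are of this kind tends to zero.

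So $e$ is played at least $b$ times with probability at least $1/2-o(1)$. Every tour containing $e$ is bad, and hence $R_{T,\rho}(d)\ge(1/2-o(1))\,b\,\Delta_{\min}=\Omega(\log T)$. ∎
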